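# When Can the Best Invariant Predictor Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is often required to ignore a given family of transformations of its input. The goal of learning is then the most accurate predictor that does so. Without the requirement, Stone's theorem supplies a rule that converges to the optimal predictor under every distribution. With it, existing consistency guarantees rely on compact groups, symmetric data, or restricted hypothesis classes. We determine when such assumptions can be removed. For every family of transformations whose orbit relation is Borel, a universally consistent rule exists if and only if the family has a measurable maximal invariant. Otherwise the failure is total: in the worst case, no rule beats one that disregards the transformations, and rules that enforce invariance output a constant at every sample size. Two rotations by 45° are enough to cause this. For countable groups, exact symmetry of the inputs restores consistency. For finitely generated groups, approximate symmetry gives approximate consistency for all actions if and only if the group has Kazhdan's property (T).

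## 1 Introduction

The pose of a scanned object or the dialect of a review may be correlated with the label, and we may still want a predictor that ignores it. The usual formalization fixes a family of transformations $t$ and demands $f(t(x))=f(x)$. The target is then the best predictor that meets this demand. It generally differs from the Bayes predictor, which exploits the unwanted correlation.

Several families of methods aim at this target.

- **Invariant representations** map the input to features that the transformations leave unchanged, and regress on those features [BT20, Dub+21].
- **Augmentation and averaging** mix over transformed copies of the data or of the predictor [CDL20, BVB21, TWJ26].
- **Invariance penalties** discourage a model from responding to counterfactual or stylistic changes of its input [Vei+21, Küg+21].

For ordinary regression, the most basic guarantee has been available since Stone [Sto77]: one rule converges to the optimal predictor under every distribution. The invariant analogue follows when the orbits can be measurably indexed, as they can for compact groups. But augmentations are often specified by a few operations, and the family they generate need not be compact. The data also need not be symmetric, since asymmetry is often the reason for imposing invariance.

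This leaves two questions, for which we know of no answer in the literature. For which transformations is the best invariant predictor learnable under every distribution? When it is not, does approximate symmetry of the data make up for this?

Our answers come in three steps.

1. We prove a dichotomy for arbitrary distributions. The best achievable worst-case limiting error is $0$ if a measurable maximal invariant exists, and exactly $1/4$ if not. For rules with invariant outputs, the values are $0$ and $1$.
2. We show that the obstruction disappears if the inputs have a density with respect to a known measure or, for countable groups, an unknown symmetric probability measure.
3. We characterize when the second conclusion is stable. For groups with property (T), asymmetry $\varepsilon$ costs $O(\varepsilon)$. Every other finitely generated group has an action for which any positive asymmetry is as bad as no assumption at all.

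## 2 The Best Invariant Predictor

Consider predicting a property $Y$ of an object from a point cloud $X$. Objects of different kinds tend to be scanned in different poses. To remove this shortcut, we require predictions to be unchanged by a fixed turn about either of two perpendicular axes. We will see that the resulting target is always learnable if the turn is 90°, and is not if the turn is 45°.

**The target.** Let $\mathcal X$ be a standard Borel space and $\mathcal T$ a known family of Borel maps $\mathcal X\to\mathcal X$. Let $\sim$ be the smallest equivalence relation with $x\sim t(x)$ for all $x$ and all $t\in\mathcal T$. We call its classes *orbits*.

Throughout, we assume that $\sim$ is a Borel subset of $\mathcal X^2$. This holds for every countable group. It also holds for jointly continuous families, invertible or not, whose input and parameter spaces are σ-compact metric spaces, because $\sim$ is then σ-compact.

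A Borel function is *invariant* if it is constant on each orbit. Write $\mathcal I$ for the σ-algebra of Borel sets that are unions of orbits. Let $(X,Y)\sim P$ with $Y\in[-1,1]$. Write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\eta(x)=\mathbb E[Y\mid X=x]$.

**Definition 1.** The *best invariant predictor* is $f_P=\mathbb E_\mu[\eta\mid\mathcal I]$. It minimizes $\mathbb E(f(X)-Y)^2$ over invariant $f$.

**Learning.** A *rule* is a sequence of jointly Borel functions $\hat f_n$ of $n$ i.i.d. examples, an independent random seed, and a test input. It takes values in $[-1,1]$. The rule is *invariant* if its output is always an invariant function of the test input. Its error is
$$\operatorname{err}_n(P)=\mathbb E\|\hat f_n-f_P\|^2 .$$
For an invariant rule, this is the expected excess risk over $f_P$.

**Definition 2.** For a class $\mathcal M$ of input laws, let
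$$V(\mathcal M)=\inf_{\text{rules}}\ \sup_{P:\,\mu\in\mathcal M}\ \limsup_{n\to\infty}\ \operatorname{err}_n(P).$$
Define $V^{\rm inv}(\mathcal M)$ in the same way using invariant rules only. We omit $\mathcal M$ when it contains all laws.

The limit is taken separately for each $P$, so no uniform rate is required. Clearly $V\le V^{\rm inv}$.

There are two baselines that never look at $\mathcal T$. Predicting zero gives $V^{\rm inv}\le1$. Halving a universally consistent estimate of $\eta$ gives $V\le1/4$, because $\langle\eta,f_P\rangle=\|f_P\|^2$ and hence
$$\|\eta/2-f_P\|^2=\|\eta\|^2/4\le 1/4. \tag{1}$$

### 2.1 Maximal invariants

**Definition 3.** A *maximal invariant* is a Borel map $\phi:\mathcal X\to[0,1]$ such that $\phi(x)=\phi(x')$ if and only if $x\sim x'$.

Any uncountable standard Borel space could replace $[0,1]$. For example, the Gram matrix of a point cloud is a maximal invariant for the orthogonal group. Smaller families may have none, as the following standard observation shows.

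**Proposition 4.** A finite set of orthogonal matrices acting on $\mathbb R^d$ has a maximal invariant if and only if it generates a finite group.

Turns by 90° about two perpendicular axes generate the 24 rotations of a cube. Turns by 45° generate an infinite group, since no finite subgroup of $SO(3)$ has two axes of order eight.

## 3 Learning the Best Invariant Predictor

Given a maximal invariant, we can simply regress on it. Without one, a rule could still try to build a representation suited to the distribution at hand. It could also approach $f_P$ through predictors that are only nearly invariant. We now ask whether either freedom helps. All proofs are in Appendix A.

### 3.1 Arbitrary Inputs

**Theorem 5.** Exactly one of the following holds.

1. A maximal invariant exists. Then some invariant rule has $\operatorname{err}_n(P)\to0$ for every $P$, so $V=V^{\rm inv}=0$.
2. No maximal invariant exists. Then $V=1/4$ and $V^{\rm inv}=1$. More precisely:
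   - **(a)** For every rule there is a $P$, with $Y\in\{-1,1\}$ a function of $X$, such that $\limsup_n\operatorname{err}_n(P)\ge1/4$.
   - **(b)** For every invariant rule there is a $P$, with $Y$ a uniform sign and $f_P(X)=Y$, such that for every $n$ the output $\hat f_n$ is almost surely constant $\mu$-almost everywhere.

In case (b), a perfect invariant classifier exists, and an unconstrained rule learns the labels consistently. The invariant rule nevertheless classifies no better than a coin, however much data it receives.

The proof hides encrypted copies of the label at a set $K$ of increasingly fine scales of the input. Transformations can erase any finite number of scales. The label therefore survives in the invariant part of the input exactly when $K$ is infinite. Each sample size can decrypt only finitely many scales, and a category argument shows that no rule can settle whether $K$ is infinite, even in the limit.

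### 3.2 Symmetric Inputs

Analyses of augmentation commonly assume that transforming the data leaves its law unchanged. This is a condition on distributions, whereas invariance of a predictor is a condition on individual inputs. The distributional condition removes the obstruction, even when imposed on $X$ alone.

**Theorem 6.** An invariant rule has $\operatorname{err}_n(P)\to0$ for all $P$ with $\mu\in\mathcal M$ in each of the following cases.

1. $\mathcal M$ consists of the laws absolutely continuous with respect to a fixed σ-finite measure.
2. $\mathcal T$ is a countable group, and $\mathcal M$ consists of the laws absolutely continuous with respect to some invariant probability measure, which may be unknown.

In both cases, one fixed representation captures all invariant information up to null sets. In the second case, this representation is the classical ergodic decomposition [Far62, Var63].

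### 3.3 Nearly Symmetric Inputs

Exact symmetry is an idealization, so we next ask whether Theorem 6 degrades gradually. Let $G$ be a group with a finite symmetric generating set $S$, acting on $\mathcal X$ by Borel maps. Write $s\mu$ for the law of $sX$. For $0<\varepsilon\le1$, let
$$\mathcal M_\varepsilon=\{\mu:\ \operatorname{TV}(s\mu,\mu)\le\varepsilon\ \text{ for all }s\in S\}.$$

The answer depends on the *Kazhdan constant*
$$\kappa=\inf_{U}\ \inf_{\|v\|=1}\ \max_{s\in S}\|U_sv-v\|,$$
where $U$ ranges over unitary representations of $G$ with no nonzero fixed vector. The group has *property (T)* if $\kappa>0$. For example, $SL_3(\mathbb Z)$ has property (T). Nontrivial free groups do not, and neither do infinite amenable groups such as $\mathbb Z^d$ [BHV08].

**Theorem 7.**

1. If $G$ has property (T), then every action satisfies
$$V^{\rm inv}(\mathcal M_\varepsilon)\le 8\varepsilon/\kappa^2,$$
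and one rule attains this bound for all $\varepsilon$. If the action has a fixed point and no maximal invariant, then also $V(\mathcal M_\varepsilon)\ge\varepsilon/4$.
2. If $G$ lacks property (T), then it has an action for which $V(\mathcal M_\varepsilon)=1/4$ and $V^{\rm inv}(\mathcal M_\varepsilon)=1$ for every $\varepsilon>0$.
3. If $G$ is amenable, then every action without a maximal invariant has the values in part 2.

In parts 2 and 3, the hard distributions even have the joint laws of $(sX,Y)$ and $(X,Y)$ within total variation $\varepsilon$.

### 3.4 Summary

**With no assumption on the data, maximal invariants decide the problem.** If a fixed representation cannot give universal consistency, then no data-dependent procedure can.

**Exact symmetry suffices for every countable group.** Analyses that assume it cannot detect the obstruction.

**Approximate symmetry suffices for all actions exactly under property (T).** For a single irrational rotation of the circle, the limiting error jumps from zero to its baseline value as soon as any asymmetry is allowed.

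## 4 Consequences for Robust Prediction

One reason to impose invariance is to withstand transformations chosen adversarially at test time. For a countable group $G$, define
$$R^{\rm rob}_P(f)=\mathbb E\sup_{g\in G}\big(f(gX)-Y\big)^2 .$$
A learner minimizing this risk may output any Borel predictor, invariant or not. The same dichotomy applies.

**Corollary 8.** If a maximal invariant exists, some rule satisfies $\mathbb E R_P^{\rm rob}(\hat f_n)\to\inf_fR_P^{\rm rob}(f)$ for every $P$. Otherwise, for every rule there is a $P$ with $\inf_fR_P^{\rm rob}(f)=0$ and $R_P^{\rm rob}(\hat f_n)\ge1$ almost surely for every $n$.

Two further observations bear on the choice of transformations.

**Safe transformations can be unsafe in combination.** Each 45° turn in our example generates a finite group, so each is harmless alone. Together they fall in the second case of Theorem 5.

**Asking for more invariance can make learning possible.** Replacing the two turns by all of $SO(3)$ restores a maximal invariant. A similar repair exists on any Polish space: identify two inputs whenever no continuous invariant separates them. By the Lindelöf property of $\mathcal X^2$, countably many continuous invariants already separate all such pairs, so the enlarged relation has a maximal invariant. This changes the target, and it may discard information that the original requirement allowed.

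## 5 Related Work

**Invariance in learning.** Bloem-Reddy and Teh [BT20] use maximal invariants to represent models with compact symmetry, and Dubois et al. [Dub+21] use them for compression. The positive half of Theorem 5 is this familiar reduction combined with Stone's theorem. Our contribution there is the converse, with its exact constants. Veitch et al. [Vei+21] study the best counterfactually invariant predictor, and von Kügelgen et al. [Küg+21] identify invariant content from augmentations. Both work at the population level. Statistical gains are known for compact groups [BVB21, TJ23, TWJ26], including under approximate symmetry [CDL20]. Shao, Montasser and Blum [SMB22] allow general groups, and study hypothesis classes of finite combinatorial dimension with deterministic invariant labels.

**Limits of consistency.** Hanneke et al. [Han+21] characterize the metric spaces on which the Bayes classifier is universally learnable. In our setting it always is, and the difficulty comes from the invariance requirement. Our random lookup tables follow a standard lower-bound device [Dev82], and hiding dependence at fine scales is central to [SP20]. The link between consistent testing and countable unions of closed sets goes back to Dembo and Peres [DP94].

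**Orbit relations and ergodic theory.** The distinction between orbit spaces that can and cannot be measurably indexed is due to Glimm [Gli61] and Effros [Eff65]. We use its general form, proved by Harrington, Kechris and Louveau [HKL90]. Blackwell and Dubins [BD75] exhibit related pathologies of conditioning on tail σ-algebras. Theorem 7 uses the characterization of property (T) by Connes and Weiss [CW80].

## 6 Conclusion

Stone's theorem extends to invariant prediction exactly when a measurable maximal invariant exists. When none exists, knowing the transformations does not improve the worst-case limiting error at all. Symmetry of the inputs repairs this, and property (T) determines whether the repair is stable for every action of the group.

The results have limits. They concern known transformations with a Borel orbit relation, which excludes some actions of infinite-dimensional groups. By Theorem 6, the hard distributions cannot all have densities with respect to one reference measure. Finally, for groups that neither are amenable nor have property (T), we show that an unstable action exists, but we do not classify the individual actions.

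## References

[BD75] D. Blackwell, L. Dubins. On existence and non-existence of proper, regular, conditional distributions. *Ann. Probab.*, 1975.

[BHV08] B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge, 2008.

[BT20] B. Bloem-Reddy, Y. W. Teh. Probabilistic symmetries and invariant neural networks. *JMLR*, 2020.

[BVB21] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. *NeurIPS*, 2021.

[CDL20] S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.

[CW80] A. Connes, B. Weiss. Property T and asymptotically invariant sequences. *Israel J. Math.*, 1980.

[Dev82] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*, 1982.

[DP94] A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.

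[DS58] N. Dunford, J. Schwartz. *Linear Operators, Part I*. Interscience, 1958.

[Dub+21] Y. Dubois, B. Bloem-Reddy, K. Ullrich, C. Maddison. Lossy compression for lossless prediction. *NeurIPS*, 2021.

[Eff65] E. Effros. Transformation groups and C\*-algebras. *Ann. Math.*, 1965.

[Far62] R. Farrell. Representation of invariant measures. *Illinois J. Math.*, 1962.

[Gli61] J. Glimm. Locally compact transformation groups. *Trans. AMS*, 1961.

[Gyö+02] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[Han+21] S. Hanneke, A. Kontorovich, S. Sabato, R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 2021.

[HKL90] L. Harrington, A. Kechris, A. Louveau. A Glimm–Effros dichotomy for Borel equivalence relations. *J. AMS*, 1990.

[Kec95] A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[Küg+21] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

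[SMB22] H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.

[SP20] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[Sto77] C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

[TJ23] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

[TWJ26] B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: A Fourier analysis perspective. *COLT*, 2026.

[Var63] V. S. Varadarajan. Groups of automorphisms of Borel spaces. *Trans. AMS*, 1963.

[Vei+21] V. Veitch, A. D'Amour, S. Yadlowsky, J. Eisenstein. Counterfactual invariance to spurious correlations in text classification. *NeurIPS*, 2021.

## A Proofs

We use the following published results.

- **Separation** [Kec95]. Borel images of Borel sets are analytic, and two disjoint analytic sets can be separated by a Borel set. An injective Borel map between standard Borel spaces is an isomorphism onto a Borel set.
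- **Universal consistency** [Sto77; Gyö+02, Ch. 4]. The histogram estimate on $[0,1]$ with $\lceil\sqrt n\rceil$ equal cells converges in expected squared $L^2$ error to the regression function, under every distribution with bounded labels.
- **The Glimm–Effros dichotomy** [HKL90]. Write $z\,E_0\,z'$ if $z,z'\in\{0,1\}^{\mathbb N}$ differ in finitely many coordinates. If a Borel equivalence relation $\sim$ has no maximal invariant, then there is a Borel injection $\iota:\{0,1\}^{\mathbb N}\to\mathcal X$ with $z\,E_0\,z'\iff\iota(z)\sim\iota(z')$.
- **The ergodic theorem for operators** [DS58, Ch. VIII]. On a probability space, let $T$ be a linear contraction of both $L^1$ and $L^\infty$. For bounded $f$, the averages $n^{-1}\sum_{k<n}T^kf$ converge almost everywhere and in $L^2$ to the orthogonal projection of $f$ onto the fixed vectors of $T$.
- **The Connes–Weiss theorem** [CW80; BHV08, §6.3]. A countable group without property (T) has a weakly mixing, measure-preserving Borel action on a standard probability space $(\Omega,\rho)$ with the following property. There are $c>0$ and Borel sets $D_j$ with $c\le\rho(D_j)\le1-c$ and $\rho(gD_j\triangle D_j)\to0$ for every $g$.

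We also use the standard fact that countable powers of a weakly mixing action are weakly mixing, and hence ergodic.

### A.1 Regression on a fixed representation

**Lemma 9.** Let $\psi$ be a Borel map from $\mathcal X$ to a standard Borel space. There is a rule that depends on the test input only through $\psi$ and satisfies
$$\mathbb E\|\hat f_n-\mathbb E_\mu[\eta\mid\psi]\|^2\to0$$
for every $P$. If $\psi$ is invariant, then so is the rule, and
$$\lim_n\operatorname{err}_n(P)=\min_{h\ \sigma(\psi)\text{-measurable}}\|f_P-h\|^2. \tag{2}$$

*Proof.* Compose $\psi$ with a Borel injection into $[0,1]$. This leaves $\sigma(\psi)$ unchanged. Apply the histogram estimate to the resulting inputs. If $\psi$ is invariant, then $\sigma(\psi)\subseteq\mathcal I$, so $\mathbb E_\mu[\eta\mid\psi]=\mathbb E_\mu[f_P\mid\psi]$. This gives (2). ∎

Taking $\psi$ to be the identity and using (1) proves the baseline $V\le1/4$.

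### A.2 A family of hard distributions

Let
$$\mathcal Z=\prod_{k\ge1}\big(\{0,1\}^k\times\{-1,1\}\big),$$
with uniform product measure $u$. The $k$th *block* of $z$ consists of an *address* $a_k$ and a *sign* $b_k$. Concatenating blocks identifies $\mathcal Z$ with $\{0,1\}^{\mathbb N}$.

A *key* is a sequence $\theta$ of functions $\theta_k:\{0,1\}^k\to\{-1,1\}$. In a *random key*, all values $\theta_k(a)$ are independent uniform signs. Let $\mathcal K=\{K\subseteq\mathbb N:1\in K\}$, with the product topology. This is a compact metrizable space without isolated points, and its finite sets form a countable dense subset.

Given $\theta$ and $K\in\mathcal K$, generate $(Z,Y)$ as follows. The label $Y\in\{-1,1\}$ and the addresses $A_k$ are independent and uniform. For $k\in K$, set
$$B_k=Y\,\theta_k(A_k).$$
For $k\notin K$, let $B_k$ be an independent uniform sign. If $K$ is infinite, the function
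$$h_{\theta,K}(z)=\limsup_{k\to\infty,\ k\in K}b_k\theta_k(a_k)$$
is Borel, is constant on $E_0$-classes, and satisfies $h_{\theta,K}(Z)=Y$.

Given a Markov kernel $\Gamma$ from $\mathcal Z$ to $\mathcal X$, draw $X$ from $\Gamma(Z)$ using fresh randomness. Let $P_{\theta,K}$ be the law of $(X,Y)$, and let $\lambda=\int\Gamma(z)\,du(z)$. Call $\Gamma$ a *code* if it has two properties.

- **(C1)** Every set in $\mathcal I$ has $\lambda$-measure $0$ or $1$.
- **(C2)** For every $\theta$ and every infinite $K$, some invariant $f$ satisfies $f(X)=Y$ almost surely under $P_{\theta,K}$.

**Lemma 10.** Let $\Gamma$ be a code.

- **(a)** For every rule, some $(\theta,K)$ has $\limsup_n\operatorname{err}_n(P_{\theta,K})\ge1/4$.
- **(b)** For every invariant rule, the following holds for almost every key $\theta$. Under $P_{\theta,\mathbb N}$, every output $\hat f_n$ is almost surely constant $\mu$-almost everywhere, and $\operatorname{err}_n\ge1$.

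*Proof of (a).* We first identify the target. If $K$ is infinite, then $f_P(X)=Y$ by (C2). If $K$ is finite, then the law of $Z$ has density at most $2^{|K|}$ with respect to $u$, so $\mu\ll\lambda$. By (C1), $f_P$ is then $\mu$-almost everywhere constant, and the constant is $\mathbb EY=0$.

Let $c_n(\theta,K)=\mathbb E[\hat f_n(X)Y]$, where the training sample and the independent test example are drawn from $P_{\theta,K}$. Since $Y^2=1$, Jensen's inequality gives
$$\operatorname{err}_n(P_{\theta,K})\ \ge\ \big(c_n(\theta,K)-\mathbf 1\{K\text{ infinite}\}\big)^2 .$$

Suppose that (a) fails. Then, for every $\theta$, we have $\limsup_nc_n(\theta,K)<1/2$ if $K$ is finite, and $\liminf_nc_n(\theta,K)>1/2$ if $K$ is infinite. Let $\bar c_n(K)$ be the average of $c_n(\theta,K)$ over a random key. As $|c_n|\le1$, Fatou's lemma yields
$$\limsup_n\bar c_n(K)<\tfrac12\quad(K\text{ finite}),\qquad \liminf_n\bar c_n(K)>\tfrac12\quad(K\text{ infinite}). \tag{3}$$

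Next we show that each $\bar c_n$ is continuous on $\mathcal K$. Draw a random key and then $n+1$ copies of $(Z,Y)$. Condition on all labels and addresses. The vectors of signs in different blocks are then independent. If the $n+1$ addresses in block $k$ are distinct, the signs in that block are independent and uniform, whether or not $k\in K$.

Thus, if $K$ and $K'$ agree on $\{1,\dots,m\}$, the two experiments can be coupled to agree unless an address repeats in some block $k>m$. That event has probability at most $\binom{n+1}{2}2^{-m}$. Neither $\Gamma$ nor the rule depends on $K$, so
$$|\bar c_n(K)-\bar c_n(K')|\le n(n+1)2^{-m}.$$

It follows that each set
$$F_N=\{K:\bar c_n(K)\ge\tfrac12\text{ for all }n\ge N\}$$
is closed. By (3), it contains no finite $K$, so it is nowhere dense. Also by (3), every infinite $K$ lies in some $F_N$. The finite sets in $\mathcal K$ are countably many non-isolated points. Hence $\mathcal K$ is a countable union of nowhere dense sets, which contradicts Baire's theorem.

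*Proof of (b).* Take $K=\mathbb N$ and fix $n$. Draw a random key, training triples $(Z_i,X_i,Y_i)_{i\le n}$, the seed, and a test triple $(Z,X,Y)$. Let $\mathcal G$ be generated by the training triples, the seed, and $Y$.

The training triples depend on the key only through its values at the training addresses, and those addresses are independent of the key. Given $\mathcal G$, all other values of the key are therefore still independent uniform signs.

Let $H_m$ be the event that, in every block $k>m$, the test address differs from all training addresses. Then $\Pr(H_m^c\mid\mathcal G)\le n2^{-m}$. Given $\mathcal G$ and the test addresses, on $H_m$ the test signs beyond block $m$ are uniform, mutually independent, and independent of the first $m$ signs. Any law of the first $m$ signs has density at most $2^m$ with respect to the uniform law. So, for every Borel set $N$,
$$\Pr(Z\in N\mid\mathcal G)\le 2^m u(N)+n2^{-m}.$$
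Letting $m\to\infty$ when $u(N)=0$ shows that the conditional law of $Z$ is absolutely continuous with respect to $u$. The conditional law of $X$ is therefore absolutely continuous with respect to $\lambda$.

The output $\hat f_n$ is determined by $\mathcal G$ and is invariant. By (C1), it equals $\int\hat f_n\,d\lambda$ outside a $\lambda$-null set. Hence
$$\hat f_n(X)=\int\hat f_n\,d\lambda\quad\text{almost surely}.$$
By Fubini's theorem, for almost every key and all $n$, the output is almost surely constant $\mu$-almost everywhere. Finally, $f_P(X)=Y$ is a uniform sign, so any constant $c$ has $\|c-f_P\|^2=1+c^2\ge1$. ∎

### A.3 Proof of Theorem 5

Suppose that $\phi$ is a maximal invariant. For $A\in\mathcal I$, the sets $\phi(A)$ and $\phi(A^c)$ are disjoint and analytic. A Borel set $B$ separating them satisfies $A=\phi^{-1}(B)$. Thus $\sigma(\phi)=\mathcal I$, and Lemma 9 proves the first case.

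Now suppose that no maximal invariant exists. Take $\iota:\mathcal Z\to\mathcal X$ from the Glimm–Effros dichotomy, and set $\Gamma(z)=\delta_{\iota(z)}$. We check that $\Gamma$ is a code.

If $A\in\mathcal I$, then $\iota^{-1}(A)$ is a Borel union of $E_0$-classes, and so a tail event. Kolmogorov's zero–one law gives (C1).

For (C2), write $[D]$ for the union of the orbits that meet $D$. If $D$ is Borel, then $[D]$ is analytic, being a projection of a Borel subset of $\mathcal X^2$. Set
$$C_\pm=\big[\iota\big(h_{\theta,K}^{-1}(\pm1)\big)\big].$$
These sets are analytic. They are disjoint, because $\iota(z)\sim\iota(z')$ implies $z\,E_0\,z'$.

Choose a Borel set $D_0\supseteq C_+$ disjoint from $C_-$. Since $C_-$ is a union of orbits, it is also disjoint from $[D_0]$. Continuing in this way, choose Borel sets $D_{j+1}\supseteq[D_j]$ disjoint from $C_-$. Their union $D$ belongs to $\mathcal I$, contains $C_+$, and misses $C_-$. The function $f=2\cdot\mathbf 1_D-1$ witnesses (C2).

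The label is a Borel function of $X$ under every $P_{\theta,K}$, since $\iota$ is injective and $Y=B_1\theta_1(A_1)$. Lemma 10 now gives (a) and (b). The baselines give the matching upper bounds. ∎

### A.4 Proof of Theorem 6

For part 1, replace the dominating measure by an equivalent probability measure $m$. Since $L^2(m)$ is separable, there is a sequence $\psi=(\psi_j)$ of invariant functions that is dense among the invariant functions in $L^2(m)$. Any bounded invariant function is an $m$-almost everywhere limit of members of this sequence. In particular, $f_P$ agrees with a $\sigma(\psi)$-measurable function $m$-almost everywhere, and hence $\mu$-almost everywhere. Apply (2).

Part 2 follows in the same way from the next lemma. It is a form of the Farrell–Varadarajan theorem, and we include a short proof.

**Lemma 11.** For a Borel action of a countable group $G$, there is an invariant Borel map $\psi:\mathcal X\to[0,1]^{\mathbb N}$ with the following property. For every invariant probability measure $\pi$, each invariant $f:\mathcal X\to[-1,1]$ agrees $\pi$-almost everywhere with a $\sigma(\psi)$-measurable function into $[-1,1]$.

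*Proof.* Fix a probability measure $\nu$ on $G$ with full support, and let $Tf(x)=\sum_g\nu(g)f(gx)$. Let $(A_j)$ be a countable algebra generating the Borel sets. Define
$$\psi_j(x)=\sup_{g\in G}\ \limsup_{n\to\infty}\ \frac1n\sum_{k<n}\big(T^k\mathbf 1_{A_j}\big)(gx).$$
Each $\psi_j$ is Borel and invariant.

Let $\pi$ be an invariant probability measure. Then $T$ contracts $L^1(\pi)$ and $L^\infty(\pi)$, and for real $f\in L^2(\pi)$,
$$\langle f,f-Tf\rangle_\pi=\tfrac12\sum_g\nu(g)\,\|f\circ g-f\|_{L^2(\pi)}^2 .$$
So the fixed vectors of $T$ are exactly the functions that every $g$ leaves unchanged almost everywhere. Let $\Pi$ be the orthogonal projection onto them. By the ergodic theorem and the countability of $G$, we have $\psi_j=\Pi\mathbf 1_{A_j}$ almost everywhere.

Approximate an invariant $f$ in $L^2(\pi)$ by linear combinations of the $\mathbf 1_{A_j}$, and apply $\Pi$. This expresses $f=\Pi f$ as an $L^2(\pi)$ limit of linear combinations of the $\psi_j$. So $f$ has a $\sigma(\psi)$-measurable version, which we clip to $[-1,1]$. ∎

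### A.5 Proof of Theorem 7

**Part 1, upper bound.** Use the rule of Lemma 9 with the map $\psi$ of Lemma 11. Fix $\mu\in\mathcal M_\varepsilon$. With $\nu$ as above, let $m=\sum_g\nu(g)\,g\mu$ and $p=d\mu/dm$. Each $gm$ is equivalent to $m$, so
$$(U_gv)(x)=v(g^{-1}x)\Big(\frac{d(gm)}{dm}(x)\Big)^{1/2}$$
defines a unitary representation on $L^2(m)$. It satisfies $|U_gv|^2m=g(|v|^2m)$. Using $(\sqrt a-\sqrt b)^2\le|a-b|$, we obtain
$$\|U_s\sqrt p-\sqrt p\|_{L^2(m)}^2\le2\operatorname{TV}(s\mu,\mu)\le2\varepsilon\qquad(s\in S).$$

Let $w$ be the projection of $\sqrt p$ onto the fixed vectors of $U$. Their orthogonal complement is a subrepresentation with no nonzero fixed vector. The definition of $\kappa$, applied to $\sqrt p-w$, gives
$$\mu\{w=0\}\le\|\sqrt p-w\|_{L^2(m)}^2\le2\varepsilon/\kappa^2 .$$

The finite measure $|w|^2m$ is invariant, and the restriction of $\mu$ to $\{w\ne0\}$ is absolutely continuous with respect to it. If this measure is nonzero, normalize it and apply Lemma 11 to $f_P$. We obtain a $\sigma(\psi)$-measurable $h$ with values in $[-1,1]$ that equals $f_P$ at $\mu$-almost every point of $\{w\neq0\}$. If the measure is zero, take $h=0$. In either case,
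$$\|f_P-h\|^2\le4\mu\{w=0\}\le8\varepsilon/\kappa^2,$$
and (2) gives the bound.

**Part 1, lower bound.** Let $x_0$ be a fixed point, and use the code from Section A.3. Its input laws have no atoms, because $Z$ has none and $\iota$ is injective. Set
$$P'=(1-\varepsilon)\delta_{(x_0,0)}+\varepsilon P_{\theta,K}.$$
The input law of $P'$ lies in $\mathcal M_\varepsilon$. Since $\{x_0\}\in\mathcal I$, we have $f_{P'}=f_{P_{\theta,K}}$ almost everywhere off $x_0$.

Given any rule, form a second rule that first replaces each training example by $(x_0,0)$, independently with probability $1-\varepsilon$, and then runs the given rule. The error of the given rule under $P'$ is at least $\varepsilon$ times the error of the second under $P_{\theta,K}$. Lemma 10(a) gives $V(\mathcal M_\varepsilon)\ge\varepsilon/4$.

**Reduction for parts 2 and 3.** It suffices to find, for each $\varepsilon>0$, a code satisfying
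$$\operatorname{TV}\big(s\Gamma(z),\Gamma(z)\big)\le\varepsilon\qquad\text{for all }z\in\mathcal Z,\ s\in S. \tag{4}$$
Indeed, averaging (4) over $(Z,Y)$ shows that the laws of $(sX,Y)$ and $(X,Y)$ are within $\varepsilon$ under every $P_{\theta,K}$. Lemma 10 and the baselines then give both claimed values.

**Part 2.** Start with the action given by the Connes–Weiss theorem and pass to its countable power, which is weakly mixing and has no atoms. Call the result $(\Omega,\rho)$. For every $\gamma>0$, it contains a Borel set $C$ with
$$\rho(C)=\tfrac12,\qquad\rho(sC\triangle C)\le\gamma\quad(s\in S).$$
To see this, take the event that an odd number of the first $r$ coordinates lie in $D_j$. Its measure is within $(1-2c)^r/2$ of $1/2$. The measure of its symmetric difference with its $s$-translate is at most $r$ times the corresponding quantity for $D_j$. Choose $r$ large and then $j$ large. Finally, add or remove a small set to make the measure exactly $1/2$.

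Let $\mathcal X=\Omega^{\mathbb N}$, with $G$ acting on all coordinates simultaneously. This action does not depend on $\varepsilon$. Given $\varepsilon$, choose sets $C_j$ as above with $\gamma=\varepsilon2^{-j}$ for $j\ge1$. Viewing $z$ as a sequence of bits, define
$$\Gamma(z)=\bigotimes_{j\ge1}\rho\big(\,\cdot\mid\mathbf 1_{C_j}=z_j\big).$$
The $j$th factor is at total variation distance $\rho(sC_j\triangle C_j)$ from its $s$-translate. Summing over $j$ gives (4). Moreover, $\lambda=\rho^{\otimes\mathbb N}$ is ergodic, which is (C1).

For (C2), let $q(x)=(\mathbf 1_{C_j}(x_j))_j$. If $g$ is a product of $\ell$ generators, then $\rho(g^{-1}C_j\triangle C_j)\le\ell\varepsilon2^{-j}$. So for $X$ drawn from $\Gamma(z)$,
$$\Pr\big(q(gX)_j\ne z_j\big)\le2\ell\varepsilon2^{-j}.$$
By the Borel–Cantelli lemma and the countability of $G$, almost surely $q(gX)\,E_0\,z$ for all $g$. Hence the invariant Borel function
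$$f(x)=\sup_{g\in G}h_{\theta,K}\big(q(gx)\big)$$
satisfies $f(X)=h_{\theta,K}(Z)=Y$ almost surely. This proves (C2).

**Part 3.** By Følner's criterion for amenability, there is a finite nonempty $F\subseteq G$ with $|sF\triangle F|\le2\varepsilon|F|$ for all $s\in S$. With $\iota$ as in Section A.3, set
$$\Gamma(z)=\frac1{|F|}\sum_{g\in F}\delta_{g\iota(z)}.$$
This kernel satisfies (4). An invariant function takes the same value at $g\iota(z)$ as at $\iota(z)$, so (C1) and (C2) carry over from Section A.3. ∎

### A.6 Proofs of Proposition 4 and Corollary 8

*Proof of Proposition 4.* Let $G$ be the generated group. If $G$ is finite, take a Borel injection $j:\mathbb R^d\to[0,1]$. Then $\phi(x)=\min_{g\in G}j(gx)$ is a maximal invariant.

If $G$ is infinite, some basis vector $x$ has an infinite orbit. The closure $\bar G$ is a compact group. Let $\sigma$ be the image of its Haar measure under $g\mapsto gx$. This is an invariant probability measure on an infinite $\bar G$-orbit, so it has no atoms.

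Let $f$ be bounded and $G$-invariant. The action of $\bar G$ on $L^2(\sigma)$ is continuous and $G$ is dense, so $\bar G$ fixes $f$ in $L^2(\sigma)$. Averaging over $\bar G$ shows that $f$ is constant $\sigma$-almost everywhere. A maximal invariant would therefore force $\sigma$ to be concentrated on a single $G$-orbit. That orbit is countable, which contradicts the absence of atoms. ∎

*Proof of Corollary 8.* Clipping a predictor to $[-1,1]$ does not increase its robust risk, so assume that $f$ takes values there. The function $\bar f(x)=\sup_gf(gx)$ is Borel and invariant. Its value at $x$ lies in the closure of $\{f(gx):g\in G\}$, so
$$\mathbb E\big(\bar f(X)-Y\big)^2\le R_P^{\rm rob}(f).$$
For invariant predictors, robust and ordinary risk coincide. Hence $f_P$ minimizes $R_P^{\rm rob}$, and the first claim follows from the first case of Theorem 5. For the second claim, apply Theorem 5(2b) to the invariant rule obtained by replacing each output $f$ with $\bar f$. ∎
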